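\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\MAE}{\mathsf{MAE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Second-Order Regret Without Distributional Reinforcement Learning}
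\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order regret bounds scale with the variance of the return instead of the number of episodes. In model-free reinforcement learning with general function approximation, they have been obtained by modeling more than the mean, and they are a leading theoretical argument for distributional methods. We show that in the online setting, means suffice. Under ordinary Bellman completeness, a value-based method attains regret $\widetilde O(\sqrt{Hd\Lambda\log N}+H^2d^2\log N)$, where $H$ is the horizon, $d$ the standard Bellman eluder dimension, $N$ a covering number of the value class, and $\Lambda$ the total variance of the returns. The leading term is optimal at every variance level. The method controls the mean absolute Bellman error by weighting residuals with variance forecasts that need only be calibrated, not correct.
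\end{abstract}

\subsection*{Contributions}
\begin{enumerate}
\item We prove a second-order regret bound for online reinforcement learning that assumes only ordinary Bellman completeness and bounded Bellman eluder dimension. A lower bound matches its leading term.

\textbf{Context:} Under these assumptions, \citet{jin2021} obtain $\widetilde O(H\sqrt{dn\log N})$ in $n$ episodes. \citet{wang2024more} replace $n$ by $\Lambda$, but need a complete class of return distributions and pay for its size. Our bound needs no such class and saves a factor $\sqrt H$ in the leading term. Its lower-order term is quadratic in $d$, whereas theirs is linear. Like both earlier methods, ours is not computationally efficient.

\item We give a variance forecaster that, with no model of the noise, can stand in for the true variance in weighted regression. For contextual bandits with adversarial contexts and unknown variances, this gives regret $\widetilde O(\sqrt{d\Lambda\log N}+d\log N)$.

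\textbf{Context:} The bounds of \citet{jia2024} and \citet{pacchiano2025} for unknown variances have leading term $d\sqrt{\Lambda\log N}$. Our forecaster is built by defensive forecasting \citep{vovk2005}.
\end{enumerate}

\section{Introduction}

What a value-based method can adapt to depends on how it fits its targets. The squared loss gives worst-case bounds. The log-loss gives \emph{first-order} bounds, which shrink when the optimal value is near an end of its range \citep{foster2021,ayoub2024,bakhtiari2026}. Fitting the whole distribution of the return \citep{bellemare2017} gives \emph{second-order} bounds, which shrink whenever the return has low variance \citep{wang2024more}. \citet{wang2024central} survey this hierarchy.

\citet{ayoub2025} explain its first step by a change of objective: decisions depend on the mean absolute error (MAE) of the value estimate, and the log-loss controls the MAE better than the squared loss does. Their explanation raises a question about the second step. The MAE refers only to conditional means. If it is the right objective, does an agent need to model anything besides means to obtain second-order bounds?

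In i.i.d.\ regression it does not \citep{baraud2025,li2025,li2026}. In contextual bandits with general function classes, the known methods pay an extra factor $\sqrt d$ for not knowing the variances \citep{jia2024,pacchiano2025}. In reinforcement learning (RL), variance-aware methods assume a class that represents return distributions \citep{wang2024more}, second moments of the targets \citep{agarwal2023,zhao2024}, or the transition kernel \citep{zhao2023,wang2025model}. These assumptions are substantial. Even when a linear class is closed under the Bellman operator, the variances of its targets need have no structure. \citet{wang2024more} name the stronger completeness assumption and the larger class as the drawbacks of their approach.

We remove both drawbacks. Under the assumptions of the standard squared-loss analysis \citep{jin2021}, we obtain second-order regret with an optimal leading term. The proof has two main ideas. First, the weights in variance-weighted regression \citep{zhou2021} need not approximate the true variances. They only have to be large enough on average along the tests that the learner runs, and such weights can be produced online for every data sequence. Second, bootstrapping from a wrong value function adds noise to the targets, but under optimism this noise is bounded by the MAE and by the optimistic gap that bounds the regret. It can therefore be absorbed.

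In summary, in this setting the second-order rate does not depend on modeling distributions. It follows from controlling the MAE at the right rate.

\section{Definitions}

In this section we define the problem and the family of solutions that we study, and then turn to the weighting of residuals. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The notation $\widetilde O$ hides logarithmic factors other than $\log N$. All functions and selections are taken to be measurable.

\subsection{Problem: Online Reinforcement Learning}

Consider a Markov decision process (MDP) with states $\cS$, a finite action set $\cA$ and horizon $H$, and let $\cX=\cS\times\cA$. The joint law of the reward and the next state may depend on the step $h$. Rewards are nonnegative, and their sum from any state and step onward is at most $1$.

The learner plays $n$ episodes. Episode $k$ starts in a state $S_1^k$, which an adaptive adversary may choose. The learner picks a policy $\pi_k$ and observes the state-action pairs $X_h^k=(S_h^k,A_h^k)$ and the rewards $R_h^k$. Let $\E_k$ and $\Var_k$ be conditional on the earlier episodes and on $S_1^k$. With the usual value functions $V_h^\pi,Q_h^\pi,V^\star_h,Q^\star_h$, put $v_k=V_1^{\pi_k}(S_1^k)$ and $v_k^\star=V_1^\star(S_1^k)$. The regret and the total variance are
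\[
\Reg_n=\sum_{k=1}^n(v_k^\star-v_k),\qquad
\Lambda=\sum_{k=1}^n\Var_k\Bigl(\sum_{h=1}^HR_h^k\Bigr).
\]

\subsection{Solution: Optimistic Value-Based Methods}

The learner has a class $\cF=\cF_1\times\dots\times\cF_H$, where each $\cF_h\subseteq[0,1]^\cX$ is compact in the supremum norm, and $\cF_{H+1}=\{0\}$. For $f\in\cF$ let $V_h^f(s)=\max_af_h(s,a)$. The Bellman operator is
\[
(T_hf_{h+1})(x)=\E[R_h+V^f_{h+1}(S_{h+1})\mid X_h=x].
\]
The Bellman error and the observed temporal difference (TD) error of $f$ are
\[
\cE_h^f=T_hf_{h+1}-f_h,\qquad
\tau_h^k(f)=R_h^k+V_{h+1}^f(S_{h+1}^k)-f_h(X_h^k).
\]
Both lie in $[-1,2]$ and depend on $f$ only through $(f_h,f_{h+1})$.

\begin{assumption}[Realizability and completeness]\label{ass:main}
$Q^\star\in\cF$, and the learner knows classes $\cG_h\subseteq[0,2]^\cX$ such that $T_hf_{h+1}\in\cG_h$ for all $h$ and all $f_{h+1}\in\cF_{h+1}$.
\end{assumption}

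Ordinary Bellman completeness is the case $\cG_h=\cF_h$. Let $\bar\cF_h\subseteq\cF_h$ and $\bar\cG_h\subseteq\cG_h$ be covers of radius $1/n$ in the supremum norm, each of size at most $N<\infty$. A finite class can serve as its own cover.

We use the Bellman eluder dimension of \citet{jin2021}. For a family $\cD$ of distributions on $\cX$, let $\dim_h(\cD,\varepsilon)$ be the largest $m$ for which there are $\alpha\ge\varepsilon$, $\nu_1,\dots,\nu_m\in\cD$ and $f^1,\dots,f^m\in\cF$ with
\begin{equation}\label{eq:dim}
\sum_{i<j}\Bigl(\int\cE_h^{f^j}d\nu_i\Bigr)^2\le\alpha^2
\quad\text{and}\quad
\Bigl|\int\cE_h^{f^j}d\nu_j\Bigr|>\alpha
\qquad\text{for all }j\le m.
\end{equation}
There are two standard choices of $\cD$. The \emph{occupancy} family consists of the laws of $X_h$ under the greedy policies of $\cF$, from all possible initial states. The \emph{Dirac} family consists of the point masses. Let $d(\varepsilon)$ be $\max_h\dim_h(\cD,\varepsilon)$ for the better of the two choices, or $1$ if that is larger. This number is small for tabular and linear MDPs, for problems of low $Q$-type Bellman rank, and for complete classes of low eluder dimension \citep{jin2021}.

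An \emph{optimistic value-based method} maintains sets $\cF=\cF^1\supseteq\cF^2\supseteq\cdots$. In episode $k$ it plays the greedy policy of
\[
f^k\in\argmax_{f\in\cF^k}V_1^f(S_1^k),
\]
acting arbitrarily if $\cF^k$ is empty. The design question is when to discard a function.

\subsection{The Choice of the Weights}

Discarding by squared loss or log-loss cannot give a second-order bound. Take a bandit whose two arms pay exactly $1/2$ and $1/2-\kappa$, where $\kappa=1/(4\sqrt n)$. Add a false hypothesis under which the second arm pays $1/2+\kappa$. Under either loss, each pull costs this hypothesis at most $16\kappa^2=1/n$ in excess loss. An optimistic method that tolerates an excess loss of $1$ therefore has regret $\sqrt n/4$, although $\Lambda=0$.

The derivative of a loss in a direction $u$ tests whether the residual $y-f(x)$ correlates with $u(x)$. The squared loss weights the residual in proportion to $u$. The log-loss weights it by $u/(f(1-f))$, dividing by the largest variance that is compatible with the mean. We divide by a variance \emph{forecast} $\lambda\in[0,1]$ instead, and cap the result at a level $\eta$. Define the \emph{stake} and its \emph{gain} by
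\[
b_\eta(u,\lambda)=\frac{u}{128\lambda+|u|/\eta},\qquad
\psi_\eta(u,\lambda)=u\,b_\eta(u,\lambda)=\frac{u^2}{128\lambda+|u|/\eta},
\]
both being zero when $u=0$. The stake is continuous in $\lambda\in[0,1]$. The gain is a nondecreasing, $\eta$-Lipschitz function of $|u|$. Moreover,
\begin{equation}\label{eq:stake}
|b_\eta(u,\lambda)|\le\eta,\qquad b_\eta(u,\lambda)^2\,\lambda\le\psi_\eta(u,\lambda)/128 .
\end{equation}

The next proposition supplies the forecasts. In our application $z_k$ is a squared residual.

\begin{proposition}\label{prop:forecast}
Let $\cU$ be a finite set of real functions on $\cX$, let $\cC\subset(0,1/32]$ be finite, and put $m=1+|\cU||\cC|$. There is a deterministic rule that chooses $\lambda_k\in[0,1]$ from $x_1,z_1,\dots,x_{k-1},z_{k-1},x_k$ and has the following property. For every sequence $(x_k,z_k)$ in $\cX\times[0,1]$, every $t$, every $u\in\cU$ and every $\eta\in\cC$, the stakes $b_k=b_\eta(u(x_k),\lambda_k)$ satisfy
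\begin{align}
\sum_{k\le t}b_k^2z_k&\le2\sum_{k\le t}b_k^2\lambda_k+2\log m,\label{eq:calib}\\
\sum_{k\le t}\lambda_k&\le3\sum_{k\le t}z_k+4\log m.\label{eq:budget}
\end{align}
\end{proposition}

\begin{proof}
Keep a weight $W_{u,\eta}$ for each $(u,\eta)$ and one more weight $W_0$, all initially $1$. Given $x_k$, consider the continuous function
\[
\Phi(\lambda)=\sum_{u,\eta}W_{u,\eta}\,b_\eta(u(x_k),\lambda)^2-W_0/2 .
\]
Let $\lambda_k$ be the smallest $\lambda\in[0,1]$ with $\Phi(\lambda)\le0$, or $1$ if there is none. After seeing $z_k$, multiply $W_{u,\eta}$ by $1+b_\eta(u(x_k),\lambda_k)^2(z_k-\lambda_k)$ and $W_0$ by $1+(\lambda_k-z_k)/2$.

The sum of the weights changes by $(z_k-\lambda_k)\Phi(\lambda_k)$. This is never positive, because $\Phi(\lambda_k)<0$ forces $\lambda_k=0$ and $\Phi(\lambda_k)>0$ forces $\lambda_k=1$. The weights stay positive, so each is always at most $m$. Now use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $(z_k-\lambda_k)^2\le z_k+\lambda_k$ and $b_k^2\le1/3$. The weights $W_{u,\eta}$ and $W_0$ give, respectively,
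\[
\sum_{k\le t}b_k^2\Bigl(\frac23z_k-\frac43\lambda_k\Bigr)\le\log m,
\qquad
\sum_{k\le t}\Bigl(\frac14\lambda_k-\frac34z_k\Bigr)\le\log m.\qedhere
\]
\end{proof}

Inequality \eqref{eq:calib} says that no test meets much more noise than was forecast. Inequality \eqref{eq:budget} says that the forecasts are not wasteful in total. Neither requires $\lambda_k$ to be close to the variance at $x_k$. The root-finding step is the defensive forecasting technique of \citet{vovk2005}, and \eqref{eq:calib} is a one-sided, multiplicative relative of moment multicalibration \citep{hebert2018,jung2021}. What matters here is that a \emph{single} forecast serves all directions $u$, although the tests themselves depend on it.

\section{Mean Absolute Error as an Objective for Exploration}

We first specify the method. Given $\delta\in(0,1)$, put
\[
L=\log\frac{7HnN^4}{\delta},\qquad
\cU_h=\{g-f:g\in\bar\cG_h,\ f\in\bar\cF_h\},\qquad
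\cC=\{2^{-5-j}:0\le j\le\lceil\log_2n\rceil\}.
\]
We would like to forecast the squared TD error of $Q^\star$. As $Q^\star$ is unknown, we run one forecaster for each guess.

\paragraph{Calibrated elimination.} This is the optimistic value-based method with the following update.
\begin{enumerate}
\item For each step $h$ and each \emph{reference} $r\in\bar\cF_h\times\bar\cF_{h+1}$, run the rule of Proposition~\ref{prop:forecast} with $\cU_h$ and $\cC$ on the sequence $x_k=X_h^k$, $z_k=\tau_h^k(r)^2/4$. Call its forecasts $\lambda_h^k(r)$.
\item Keep $f\in\cF^k$ in $\cF^{k+1}$ if and only if, for all $h$, $r$, $u\in\cU_h$ and $\eta\in\cC$,
\begin{equation}\label{eq:test}
\sum_{i\le k}\bigl(b_i\tau_h^i(f)-b_i^2\tau_h^i(f)^2\bigr)\le L,
\qquad\text{where }b_i=b_\eta\bigl(u(X_h^i),\lambda_h^i(r)\bigr).
\end{equation}
\end{enumerate}
Each test bets against the Bellman equation of $f$ with capped stakes, in the manner of \citet{li2025}. A poor reference does no harm, because every such bet is fair when $f=Q^\star$.

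\paragraph{Why the MAE.} Define the mean absolute Bellman error of $f$ in episode $k$ by
\[
\MAE_h^k(f)=\E_k\bigl|\cE_h^f(X_h^k)\bigr|.
\]
Here and below, $f$ is held fixed inside $\E_k$, even when we later substitute a data-dependent function for it. For functions $D_h$ on $\cS$, write $(P_hD)(x)=\E[D_{h+1}(S_{h+1})\mid X_h=x]$. With $D=V^f-V^\star$ we have $P_hD=T_hf_{h+1}-Q_h^\star$, so the TD error splits as
\begin{equation}\label{eq:split}
\tau_h^k(f)=\cE_h^f(X_h^k)+\xi_h^k+\zeta_h^k(f),
\end{equation}
where
\[
\xi_h^k=\tau_h^k(Q^\star),\qquad
\zeta_h^k(f)=D_{h+1}(S^k_{h+1})-(P_hD)(X_h^k).
\]
The noise $\xi$ is common to all $f$, and the forecaster handles it. The noise $\zeta(f)$ comes from bootstrapping. It has no counterpart in regression or bandits, and it can be large even when the return is deterministic. The MAE is what controls it.

\begin{lemma}\label{lem:boot}
Let $f\in\cF$, and suppose $\max\{V_1^f(S_1^k),v_k^\star\}\le v_k+\gamma$. Then
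\[
\sum_{h=1}^H\E_k\bigl[\zeta_h^k(f)^2\bigr]\le4\gamma+4\sum_{h=1}^H\MAE_h^k(f).
\]
\end{lemma}

\begin{proof}
We omit the index $k$ on the trajectory. For any functions $D_h:\cS\to[-1,1]$ with $D_{H+1}=0$, shifting the summation index gives
\begin{align}
\sum_h\E_k\bigl[(D_{h+1}(S_{h+1})-P_hD(X_h))^2\bigr]
&=\sum_h\E_k\bigl[D_{h+1}(S_{h+1})^2-P_hD(X_h)^2\bigr]\nonumber\\
&\le\sum_h\E_k\bigl[D_h(S_h)^2-P_hD(X_h)^2\bigr]\nonumber\\
&\le2\sum_h\E_k\bigl|D_h(S_h)-P_hD(X_h)\bigr|.\label{eq:tele}
\end{align}
Take $D=V^f-V^\star$ and let $\Delta_h^f=V_h^f(S_h)-f_h(X_h)\ge0$. Then
\[
D_h(S_h)-P_hD(X_h)=\Delta_h^f-\Delta_h^{Q^\star}-\cE_h^f(X_h).
\]
Telescoping $V^f$ along the trajectory gives
\begin{equation}\label{eq:perf}
V_1^f(S_1)-v_k=\sum_h\E_k\bigl[\Delta_h^f-\cE_h^f(X_h)\bigr].
\end{equation}
Hence $\sum_h\E_k\Delta_h^f\le\gamma+\sum_h\MAE_h^k(f)$ and $\sum_h\E_k\Delta_h^{Q^\star}\le\gamma$. Substitute these bounds into \eqref{eq:tele}.
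\end{proof}

Telescoping inequalities like \eqref{eq:tele} are familiar from tabular analyses \citep[e.g.,][]{zhang2021}. The lemma needs optimism only at the initial state, and $f$ need not be the function that was played.

\subsection{Positive Results}

The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. With probability at least $1-\delta$, calibrated elimination satisfies, for every $\varepsilon\in(0,1]$,
\[
\Reg_n\lesssim\iota\sqrt{H\,d\,L\,\Lambda}+\iota^4H^2d^2L+Hn\varepsilon,
\]
where $d=d(\varepsilon)$ and $\iota=\log(4/\varepsilon)$. If $H=1$ or the transitions are deterministic, the second term improves to $\iota^2HdL$.
\end{theorem}

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. The method knows neither $d$ nor $\Lambda$. Taking $\varepsilon=1/n$ gives the bound in the abstract. In particular, if the policies played have deterministic returns, then the regret is $\widetilde O(H^2d^2L)$, however random the transitions are.

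\begin{corollary}\label{cor}
Let Assumption~\ref{ass:main} hold and put $d=d(1/n)$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(a)] (First-order bound.) $\Reg_n=\widetilde O\bigl(\sqrt{HdL\sum_kv_k^\star(1-v_k^\star)}+H^2d^2L\bigr)$.
\item[(b)] (Contextual bandits.) If $H=1$, then $\Reg_n=\widetilde O(\sqrt{dL\Lambda}+dL)$.
\item[(c)] (Linear Bellman completeness.) Suppose $\cF_h$ and $\cG_h$ consist of the linear functions of $p$ given features that take values in $[0,1]$ and $[0,2]$, respectively. Then $\Reg_n=\widetilde O(p\sqrt{H\Lambda}+H^2p^3)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), the return of episode $k$ has variance at most $v_k(1-v_k)\le v_k^\star(1-v_k^\star)+v_k^\star-v_k$. Thus $\Lambda\le\sum_kv_k^\star(1-v_k^\star)+\Reg_n$, and we solve the resulting quadratic inequality for $\sqrt{\Reg_n}$. Part (b) is immediate. For (c), a volume argument gives $N\le(1+4n)^p$. The Bellman errors are bounded linear functions of $p$ features, so $d=\widetilde O(p)$ by the standard bound for linear classes \citep{russo2013}.
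\end{proof}

Part (a) extends the $(1-v^\star)$ bound of \citet{ayoub2025} to online RL under the standard Bellman eluder dimension. Its leading term is at most $\widetilde O(\sqrt{HdLn})$, which improves the worst-case bound of \citet{jin2021} by a factor $\sqrt H$. \citet{agarwal2023} and \citet{zhao2024} reach this horizon dependence with oracle-efficient methods, but they assume closure under backups of all bounded functions and of their second moments. Part (c) is in the setting of \citet{zanette2020} and assumes nothing about the form of the variances.

\begin{remark}
Calibration is what yields $\sqrt d$ in place of $d$. The sign tests that suffice in i.i.d.\ regression \citep{baraud2025,li2026} bound only the sum $\sum_i\MAE_h^i(f)$, and an eluder argument multiplies such a bound by $d$. Our tests bound a sum of \emph{squared} MAEs, each divided by a forecast that is the same for all $f$ (Lemma~\ref{lem:conf}). In the leading term, this is as useful as knowing the variances.
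\end{remark}

\subsection{Negative Results}

We now show that the leading term of Theorem~\ref{thm:main} cannot be improved in general. The bound applies to every learner, distributional or not.

\begin{proposition}\label{prop:lower}
Let $m,H\ge1$, $n\ge Hm^2$ and $\sigma\in(0,1/2]$. There is a family of MDPs as in Corollary~\ref{cor}(c), with common features and $p=m+2$, in which every return has variance at most $\sigma^2$, and such that every learner has
\[
\E[\Reg_n]\ge\frac m8\sqrt{H\sigma^2n}
\]
on some member of the family.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. In this family, $d$ and $L$ are $\widetilde O(m)$ and $\Lambda\le\sigma^2n$. The leading term of the upper bound is therefore matched up to logarithmic factors, jointly in the dimension, the horizon and the variance.

\section{Conclusion}

We showed that ordinary Bellman completeness and bounded Bellman eluder dimension suffice for second-order regret with an optimal leading term. Calibrated forecasts replace a model of the noise, and the mean absolute Bellman error controls the extra noise due to bootstrapping.

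The result is statistical, since the method enumerates covers and optimizes over a confidence set. We do not know whether the lower-order term can be made linear in $d$ when transitions are stochastic. We also do not treat the $V$-type dimension, through which \citet{wang2024more} obtain PAC bounds for low-rank MDPs with unknown features.

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Additional Notation}

Let $\varphi(y)=y-y^2$. For each $h$, fix a reference $r_h^\star$ whose two components are within $1/n$ of $Q_h^\star$ and $Q_{h+1}^\star$. Write
\[
\lambda_h^k=\lambda_h^k(r_h^\star),\qquad\bar\lambda_h^k=\E_k\lambda_h^k,\qquad z_h^k=\tau_h^k(r_h^\star)^2/4 .
\]
The numbers $\tau_h^k(r_h^\star)$ and $\xi_h^k$ lie in $[-2,2]$ and differ by at most $2/n$. Hence
\begin{equation}\label{eq:proxy}
\bigl|4z_h^k-(\xi_h^k)^2\bigr|\le8/n .
\end{equation}
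We also use
\[
\Lambda_h^\star=\sum_{k\le n}\E_k[(\xi_h^k)^2],\qquad
\Lambda^\star=\sum_{h}\Lambda_h^\star,\qquad
Z_h^k(f)=\sum_{i<k}\E_i[\zeta_h^i(f)^2].
\]
Note that $Z_h^k(f)\le n$. For $Z\in[0,n]$, let $\eta(Z)$ be the largest $\eta\in\cC$ with $\eta^2Z\le L$. It exists because $\min\cC\le1/n$ and $L\ge1$. As $\cC$ is dyadic,
\begin{equation}\label{eq:cap}
L/\eta(Z)\le32L+2\sqrt{LZ}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin by defining an event of probability at least $1-\delta$. The rest of the proof is deterministic on this event.

\paragraph{The good event.} We require the following for all $h$ and all $t\le n$.
\begin{enumerate}
\item[(G1)] For all $r,u,\eta$, the stakes in \eqref{eq:test} satisfy $\sum_{i\le t}\varphi(b_i\xi_h^i)\le L$.
\item[(G2)] For all $u,\eta$ and $f'\in\bar\cF_{h+1}$, the stakes with $r=r_h^\star$ satisfy $\sum_{i\le t}\varphi\bigl(-b_i(\xi_h^i+\zeta_h^i(f'))\bigr)\le L$.
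\item[(G3)] $\sum_{i\le t}\E_iY_i\lesssim\sum_{i\le t}Y_i+L$ holds for $Y_i=\psi_\eta(u(X_h^i),\lambda_h^i)$ with any $u,\eta$, for $Y_i=\lambda_h^i$, and for $Y_i=|\cE_h^{f^i}(X_h^i)|$. The last is read as zero if $\cF^i$ is empty.
\item[(G4)] $\sum_{i\le t}Y_i\lesssim\sum_{i\le t}\E_iY_i+L$ holds for $Y_i=(\xi_h^i)^2$, and for $Y_i=\zeta_h^i(f')^2$ with any $f'\in\bar\cF_{h+1}$.
\end{enumerate}
The notation $\zeta_h^i(f')$ is meaningful because $\zeta_h^i(f)$ depends only on $f_{h+1}$.

Given the history up to and including $X_h^i$, the stake $b_i$ is determined, and both $\xi_h^i$ and $\xi_h^i+\zeta_h^i(f')$ are centered. Each is a $[0,2]$-valued target minus its mean, so it lies in $[-2,2]$. Thus Lemma~\ref{lem:mart}(a) applies to (G1) and (G2). Lemma~\ref{lem:mart}(b), used with $Y_i/4$, applies to (G3) and (G4). There are seven families of sequences. Since $|\cC|\le n$, each has at most $HnN^4$ members. A union bound shows that the good event fails with probability at most $7HnN^4e^{-L}=\delta$.

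By (G1), $Q^\star\in\cF^k$ for all $k$. For our forecasters, $\log m\le L$ in Proposition~\ref{prop:forecast}. Combining \eqref{eq:budget}, \eqref{eq:proxy} and (G4), and then using (G3), gives
\begin{equation}\label{eq:total}
\sum_{k\le n}\lambda_h^k\lesssim\Lambda_h^\star+L,\qquad
\sum_{k\le n}\bar\lambda_h^k\lesssim\Lambda_h^\star+L .
\end{equation}

The next lemma describes the functions that pass the tests.

\begin{lemma}\label{lem:conf}
On the good event, for all $k\le n$, $f\in\cF^k$, $h\le H$ and $\eta\in\cC$,
\begin{align}
\sum_{i<k}\psi_\eta\bigl(\cE_h^f(X_h^i),\lambda_h^i\bigr)&\lesssim L+\eta^2Z_h^k(f),\label{eq:conf1}\\
\sum_{i<k}\psi_\eta\bigl(\MAE_h^i(f),\bar\lambda_h^i\bigr)&\lesssim L+\eta^2Z_h^k(f).\label{eq:conf2}
\end{align}
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:main}, some $u\in\cU_h$ has $\|u-\cE_h^f\|_\infty\le2/n$. Choose $f'\in\bar\cF_{h+1}$ within $1/n$ of $f_{h+1}$. All sums in this proof are over $i<k$. Abbreviate
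\[
u_i=u(X_h^i),\quad b_i=b_\eta(u_i,\lambda_h^i),\quad
\zeta_i=\zeta_h^i(f'),\quad w_i=\xi_h^i+\zeta_i,\quad
\Psi=\sum_ib_iu_i=\sum_i\psi_\eta(u_i,\lambda_h^i).
\]
We have $|\zeta_i-\zeta_h^i(f)|\le2/n$, so \eqref{eq:split} gives $|\tau_h^i(f)-u_i-w_i|\le4/n$. Both $b_i\tau_h^i(f)$ and $b_i(u_i+w_i)$ lie in $[-1/8,1/8]$, where $\varphi$ is $2$-Lipschitz. Since $f$ passed the test $(r_h^\star,u,\eta)$,
\[
\sum_i\varphi\bigl(b_i(u_i+w_i)\bigr)\le L+1 .
\]
Adding (G2) cancels the terms that are linear in $w_i$, and leaves
\[
\Psi\le\sum_ib_i^2\bigl((u_i+w_i)^2+w_i^2\bigr)+3L
\le2\sum_ib_i^2u_i^2+6\sum_ib_i^2(\xi_h^i)^2+6\eta^2\sum_i\zeta_i^2+3L .
\]
The first term on the right is at most $\Psi/8$, because $0\le b_iu_i\le2\eta\le1/16$. For the second term, apply \eqref{eq:proxy}, then \eqref{eq:calib}, then \eqref{eq:stake}:
\[
6\sum_ib_i^2(\xi_h^i)^2\le24\sum_ib_i^2z_h^i+1
\le48\sum_ib_i^2\lambda_h^i+49L\le\frac38\Psi+49L .
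\]
Rearranging gives $\Psi\le12\eta^2\sum_i\zeta_i^2+104L$. By (G4) and $|\zeta_i^2-\zeta_h^i(f)^2|\le8/n$,
\[
\Psi\lesssim L+\eta^2Z_h^k(f).
\]
By (G3), the same bound holds for $\sum_i\E_i\psi_\eta(u_i,\lambda_h^i)$. Since $\psi_\eta$ is $\eta$-Lipschitz, replacing $u$ by $\cE_h^f$ changes either sum by at most $1$. This proves \eqref{eq:conf1}. It also proves \eqref{eq:conf2}, because the Cauchy--Schwarz inequality gives
\[
\MAE_h^i(f)^2\le\E_i\bigl[\psi_\eta(\cE_h^f(X_h^i),\lambda_h^i)\bigr]\cdot\bigl(128\bar\lambda_h^i+\MAE_h^i(f)/\eta\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: optimism.} Let $\gamma_k=V_1^{f^k}(S_1^k)-v_k$ and $\Gamma=\sum_{k\le n}\gamma_k$. As $Q^\star\in\cF^k$, we have $\gamma_k\ge v_k^\star-v_k\ge0$. The policy $\pi_k$ is greedy for $f^k$, so \eqref{eq:perf} gives
\begin{equation}\label{eq:opt}
\Reg_n\le\Gamma\le\sum_{h}\sum_{k\le n}\bigl|\E_k\cE_h^{f^k}(X_h^k)\bigr|.
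\end{equation}

\emph{Step 2: the noise due to bootstrapping.} Fix $k$ and $f\in\cF^k$. Write $Z_h=Z_h^k(f)$ and $M_h=\sum_{i<k}\MAE_h^i(f)$, and let $Z$ and $M$ be their sums over $h$. For each $i<k$, both $f$ and $Q^\star$ belong to $\cF^i$. By the choice of $f^i$, Lemma~\ref{lem:boot} applies in episode $i$ with $\gamma=\gamma_i$. Therefore
\begin{equation}\label{eq:ZM}
Z\le4\Gamma+4M .
\end{equation}
In the other direction, use \eqref{eq:conf2} with $\eta=\eta(Z_h)$. The Cauchy--Schwarz inequality, \eqref{eq:cap} and \eqref{eq:total} yield
\[
M_h^2\lesssim L\sum_{i<k}\Bigl(\bar\lambda_h^i+\frac{\MAE_h^i(f)}{\eta}\Bigr)
\lesssim L(\Lambda_h^\star+L)+M_h\bigl(L+\sqrt{LZ_h}\bigr).
\]
Thus $M_h\lesssim\sqrt{L\Lambda_h^\star}+L+\sqrt{LZ_h}$, and summing over $h$ gives
\[
M\lesssim\sqrt{HL\Lambda^\star}+HL+\sqrt{HLZ}.
\]
Substitute this into \eqref{eq:ZM} and solve for $Z$ to get $Z\lesssim\Gamma+\sqrt{HL\Lambda^\star}+HL$. As $k$ and $f\in\cF^k$ were arbitrary,
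\begin{equation}\label{eq:Zbar}
\bar Z:=\max_{k,h}Z_h^k(f^k)\lesssim\Gamma+\sqrt{HL\Lambda^\star}+HL .
\end{equation}

\emph{Step 3: from past episodes to the current one.} Put $\eta=\eta(\bar Z)$. This choice depends on the whole run, which is allowed because Lemma~\ref{lem:conf} holds for all caps at once. For $f=f^k$, the right-hand sides of \eqref{eq:conf1} and \eqref{eq:conf2} are now $O(L)$. We claim that for each $h$,
\begin{equation}\label{eq:layer}
\sum_{k\le n}\bigl|\E_k\cE_h^{f^k}(X_h^k)\bigr|
\lesssim\iota\sqrt{dL(\Lambda_h^\star+L)}+\iota^2dL/\eta+n\varepsilon .
\end{equation}
Suppose first that $d$ bounds the dimension of the occupancy family. Let $\nu_i$ be the law of $X_h^i$ under $\E_i$. Then $|\int\cE_h^{f^k}d\nu_i|\le\MAE_h^i(f^k)$. By \eqref{eq:conf2} and the monotonicity of $\psi_\eta$, Lemma~\ref{lem:eluder} applies with the numbers $\bar\lambda_h^i$ and $\beta=O(L)$. Together with \eqref{eq:total}, it gives \eqref{eq:layer}.

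For the Dirac family, let $\nu_i$ be the point mass at $X_h^i$, and use \eqref{eq:conf1} with the numbers $\lambda_h^i$. Lemma~\ref{lem:eluder} then bounds $\sum_k|\cE_h^{f^k}(X_h^k)|$ by the right-hand side of \eqref{eq:layer}, and (G3) gives \eqref{eq:layer}.

\emph{Step 4: solving for the regret.} Sum \eqref{eq:layer} over $h$, and use \eqref{eq:opt} and \eqref{eq:cap}:
\begin{equation}\label{eq:almost}
\Gamma\lesssim\iota\sqrt{HdL\Lambda^\star}+\iota^2HdL+\iota^2Hd\sqrt{L\bar Z}+Hn\varepsilon .
\end{equation}
For every $c>0$ we have $\iota^2Hd\sqrt{L\bar Z}\le c\bar Z+\iota^4H^2d^2L/c$. Insert \eqref{eq:Zbar}, and take $c$ to be a small enough universal constant that the resulting multiple of $\Gamma$ can be moved to the left. This gives
\[
\Gamma\lesssim\iota\sqrt{HdL\Lambda^\star}+\iota^4H^2d^2L+Hn\varepsilon .
\]
By Lemma~\ref{lem:var}, $\Lambda^\star\le2\Lambda+4\Gamma$. Absorbing $\iota\sqrt{HdL\Gamma}$ in the same way costs $O(\iota^2HdL)$ and proves the main bound.

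If $H=1$ or the transitions are deterministic, then $\zeta_h^k(f)=0$ and $\bar Z=0$. The improved bound then follows from \eqref{eq:almost} and Lemma~\ref{lem:var}.
\end{proof}

\section{Proof of the Negative Result}\label{app:lower}

We place the hypercube bandit \citep[Chapter~24]{lattimore2020} at a random step of the episode.

\paragraph{Construction.} The states are $\mathsf{wait}$, $\mathsf{play}$ and $\mathsf{done}$, and $\cA=\{-1,1\}^m$. An episode starts in $\mathsf{play}$ with probability $1/H$, and otherwise in $\mathsf{wait}$. At step $h<H$, whatever the action, $\mathsf{wait}$ moves to $\mathsf{play}$ with probability $1/(H-h)$ and otherwise stays put. The state $\mathsf{play}$ leads to the absorbing state $\mathsf{done}$. Episode $k$ thus visits $\mathsf{play}$ exactly once, at a uniformly distributed step $J_k$ that is independent of the past.

Let $\kappa=\frac14\sqrt{H/n}$, so that $m\kappa\le1/4$. The family is indexed by $\theta=(\theta_1,\dots,\theta_H)\in\cA^H$. Only $\mathsf{play}$ gives a reward. Under action $a$ at step $h$, this reward is $1/2+\sigma$ with probability $(1+\kappa\langle\theta_h,a\rangle)/2$, and $1/2-\sigma$ otherwise. Every return therefore has variance at most $\sigma^2$. Use the features
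\[
\bigl(\mathbb I\{s=\mathsf{wait}\},\ \mathbb I\{s=\mathsf{play}\},\ a\,\mathbb I\{s=\mathsf{play}\}\bigr)\in\mathbb R^{m+2}.
\]
The backup of a linear function is constant in $a$ at $\mathsf{wait}$, affine in $a$ at $\mathsf{play}$, and zero at $\mathsf{done}$. It is therefore linear, and Assumption~\ref{ass:main} holds.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $a^k$ be the action taken at $\mathsf{play}$ in episode $k$. Then
\[
\E_\theta[\Reg_n]=2\sigma\kappa\sum_{k\le n}\sum_{h\le H}\sum_{j\le m}\frac1H\,\mathbb P_\theta\bigl(a_j^k\ne\theta_{h,j}\mid J_k=h\bigr).
\]
Let $\theta'$ be $\theta$ with coordinate $(h,j)$ flipped. The two MDPs differ only in episodes with $J_i=h$. There the reward probabilities lie in $[1/4,3/4]$ and differ by $\kappa$, so the Kullback--Leibler divergence is at most $16\kappa^2/3$. By the chain rule, the divergence between the laws of the first $k-1$ episodes is at most $(n/H)\cdot16\kappa^2/3=1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

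Given $J_k=h$, the learner obtains no further information before choosing $a^k$. Hence the conditional error probabilities under $\theta$ and $\theta'$ sum to at least $1/2$. The average of $\E_\theta[\Reg_n]$ over $\theta$ is therefore at least $2\sigma\kappa nm/4=m\sigma\sqrt{Hn}/8$.
\end{proof}

\section{Technical Results}

The first lemma is a weighted form of the counting argument of \citet{russo2013}.

\begin{lemma}\label{lem:eluder}
Let $\varepsilon\in(0,1]$, $\iota=\log(4/\varepsilon)$, $d\ge\dim_h(\cD,\varepsilon)$, $\eta\in(0,1/32]$ and $\beta\ge1$. For $k\le n$, let $\nu_k\in\cD$, $f^k\in\cF$ and $\lambda_k\in[0,1]$, and put $e_{k,i}=|\int\cE_h^{f^k}d\nu_i|$. If $\sum_{i<k}\psi_\eta(e_{k,i},\lambda_i)\le\beta$ for every $k$, then
\[
\sum_{k\le n}e_{k,k}\lesssim\iota\sqrt{d\beta\sum_{k\le n}\lambda_k}+\frac{\iota^2d\beta}{\eta}+n\varepsilon .
\]
\end{lemma}

\begin{proof}
The indices with $e_{k,k}\le\varepsilon$ contribute at most $n\varepsilon$. Split the others into the groups
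\[
I=\{k:\ \alpha<e_{k,k}\le2\alpha,\ \ w/2\le128\lambda_k+\alpha/\eta<w\},
\]
where $\alpha=2^j\varepsilon$ and $w=2^l\alpha/\eta$ for integers $j\ge0$ and $l\ge1$. Since $e_{k,k}\le2$ and $128\lambda_k\eta/\alpha\le4/\varepsilon$, there are $O(\iota^2)$ nonempty groups. Fix one. For $i\in I$, monotonicity gives $\psi_\eta(e,\lambda_i)\ge\min(e,\alpha)^2/w$ for all $e\ge0$. Hence
\begin{equation}\label{eq:group}
\sum_{i\in I,\,i<k}\min(e_{k,i},\alpha)^2\le\beta w\qquad\text{for all }k\in I.
\end{equation}

Take an infinite list of empty buckets. Go through $I$ in increasing order, and put $k$ in the first bucket $B$ with $\sum_{i\in B}e_{k,i}^2\le\alpha^2$. Each bucket that $k$ skips contributes at least $\alpha^2$ to \eqref{eq:group}, so at most $1+\beta w/\alpha^2$ buckets are used. The members of a bucket satisfy \eqref{eq:dim}, so a bucket has at most $d$ members. Thus $|I|\le d(1+\beta w/\alpha^2)$.

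Let $y=|I|\alpha$. Multiply the last inequality by $|I|\alpha^2$, and use $|I|w\le256\sum_{k\in I}\lambda_k+2y/\eta$:
\[
y^2\le\Bigl(d\alpha+\frac{2d\beta}{\eta}\Bigr)y+256\,d\beta\sum_{k\in I}\lambda_k .
\]
As $\alpha\le2\le\beta/\eta$, we obtain
\[
\sum_{k\in I}e_{k,k}\le2y\lesssim\frac{d\beta}{\eta}+\sqrt{d\beta\sum_{k\in I}\lambda_k}.
\]
Sum over the groups and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:var}
If the policies $\pi_k$ are deterministic and Markov, then $\Lambda^\star\le2\Lambda+4\Reg_n$.
\end{lemma}

\begin{proof}
Fix $k$, and write $\pi=\pi_k$ and $D=V^\star-V^\pi$. Then
\[
\xi_h^k=\bigl[R_h+V_{h+1}^\pi(S_{h+1})-Q_h^\pi(X_h)\bigr]+\bigl[D_{h+1}(S_{h+1})-P_hD(X_h)\bigr].
\]
Since $Q_h^\pi(X_h)=V_h^\pi(S_h)$, the first brackets are martingale differences that sum to $\sum_hR_h-v_k$. Their second moments thus sum to the variance of the return. Next,
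\[
D_h(S_h)-P_hD(X_h)=V_h^\star(S_h)-Q_h^\star(X_h)\ge0 .
\]
By \eqref{eq:tele}, and by \eqref{eq:perf} with $f=Q^\star$, the second moments of the second brackets sum to at most $2(v_k^\star-v_k)$. Use $(a+b)^2\le2a^2+2b^2$ and sum over $k$.
\end{proof}

\subsection{Concentration}

The following bounds are standard.

\begin{lemma}\label{lem:mart}
Let $(\mathcal H_i)$ be a filtration and let $Y_i$ be $\mathcal H_{i+1}$-measurable, with $\mu_i=\E[Y_i\mid\mathcal H_i]$. Each inequality below holds simultaneously for all $t$ with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(a)] If $|Y_i|\le1/2$ and $\mu_i=0$, then $\sum_{i\le t}\varphi(Y_i)\le L$.
\item[(b)] If $Y_i\in[0,1]$, then $\sum_{i\le t}\mu_i\le2\sum_{i\le t}Y_i+2L$ and $\sum_{i\le t}Y_i\le2\sum_{i\le t}\mu_i+L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^{\varphi(y)}\le1+y$ for $y\ge-1/2$. For $y\in[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. In the respective cases, the exponentials of $\sum_{i\le t}\varphi(Y_i)$, $\sum_{i\le t}(\mu_i/2-Y_i)$ and $\sum_{i\le t}(Y_i-2\mu_i)$ are therefore nonnegative supermartingales that start at $1$. Ville's inequality completes the proof.
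\end{proof}

\end{document}
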